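# Flatness Implies Generalization in Deep Matrix Factorization for Every Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Gatmiry et al. (2023) showed that the flattest interpolator of a deep matrix factorization generalizes under the Restricted Isometry Property (RIP), where the trace of the Hessian acts like a nuclear norm at every depth. We remove the assumption on the data. For every distribution of measurements and labels, we bound the generalization gap of every network in terms of the trace of its Hessian, with no dependence on weight norms or hidden widths. At depth $L$, with $n$ samples in dimension $d$, the rate is $\tilde O\big((rd/n)^{(L-1)/(2L-1)}\big)$, where $r$ is a normalized power of the trace. This rate is tight at every depth, even for the flattest interpolator and a rank-one target. Beyond RIP, depth matters: on one fixed distribution, the flattest interpolator has sample complexity $\tilde\Theta(d^{1+1/(L-1)})$. We also determine the infinite-depth limit of the induced regularizer for arbitrary measurements.

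## 1 Introduction

Label noise SGD and related algorithms reduce the trace of the Hessian of the training loss (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). Whether this explains their test performance is less clear. Existing proofs typically use assumptions on the data to identify the trace with a familiar norm, and then apply the theory of that norm. For deep linear networks, Gatmiry et al. (2023) carried this out under RIP and obtained the nuclear norm. They noted that the regularizer can look very different without RIP, and left that case open. So it was not known whether flatness controls generalization in this model by itself, or only when the data turn it into a norm. We show that it does so by itself, and we find the exact rate.

**Deep Matrix Factorization.** A network of depth $L\ge2$ has parameters $\mathbf W=(W_1,\dots,W_L)$ with $W_j\in\mathbb R^{d_j\times d_{j-1}}$, and end-to-end matrix $E(\mathbf W)=W_L\cdots W_1$. All widths are at least $\min(d_0,d_L)$, and $d=\max(d_0,d_L)$. We draw $n\ge16$ independent pairs $(A_i,b_i)$ from an arbitrary distribution $P$ on $\mathbb R^{d_L\times d_0}\times\mathbb R$, and write $\hat{\mathbb E}$ for the sample average. The training and test losses are

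$$
\mathcal L(\mathbf W)=\hat{\mathbb E}\,(\langle A,E(\mathbf W)\rangle-b)^2,\qquad
\bar{\mathcal L}(\mathbf W)=\mathbb E\min\{(\langle A,E(\mathbf W)\rangle-b)^2,\,4\}.
$$

Some truncation is unavoidable without tail assumptions. When $|b|\le1$, the loss $\bar{\mathcal L}$ bounds the squared error of the prediction clipped to $[-1,1]$.

**Flat Interpolators.** We measure sharpness by

$$
S(\mathbf W)=\frac1{2L}\operatorname{tr}\nabla^2\mathcal L(\mathbf W).
$$

For general data, its infimum over interpolators need not be attained. We therefore call $\mathbf W$ a *flat interpolator* if $\mathcal L(\mathbf W)=0$ and $S(\mathbf W)\le2\inf_{\mathcal L(\mathbf W')=0}S(\mathbf W')$. Every exact minimizer qualifies, and flat interpolators exist whenever interpolators do (Section 4).

### 1.1 Main Results

Throughout, $c$ and $C$ are positive absolute constants, and

$$
\theta=1-\frac1L,\qquad \gamma_L=\frac{\theta}{1+\theta}=\frac{L-1}{2L-1}.
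$$

Rescaling the measurements changes the sharpness without changing the learning problem, so we first fix units.

**Definition 1 (Sharpness rank).** Let $\kappa\ge0$ be the least number such that

$$
\hat{\mathbb E}\|U^\top AV\|_F\le\kappa\,\big(\hat{\mathbb E}\|U^\top A\|_F^2\big)^{1/2}\big(\hat{\mathbb E}\|AV\|_F^2\big)^{1/2}
$$

for all $U$ with $d_L$ rows and all $V$ with $d_0$ rows. The *sharpness rank* of $\mathbf W$ is

$$
r(\mathbf W)=\big(\kappa^2S(\mathbf W)^L\big)^{1/(L-1)}.
$$

The number $\kappa$ depends only on the training measurements and is always finite. Moreover, $\kappa\le1$ whenever $A_i=x_iy_i^\top$ for unit vectors $x_i,y_i$, however these are distributed (Lemma 5).

**Theorem 1 (Flatness implies generalization).** Let $P$ be arbitrary, let $p\in(0,1)$, and put $\mu=(d\log n+\log\frac1p)\log^2n/n$. With probability at least $1-p$, simultaneously for all depths, all widths and all $\mathbf W$,

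$$
\bar{\mathcal L}(\mathbf W)\le\mathcal L(\mathbf W)+C\Big[\big(r(\mathbf W)\,\mu\big)^{\gamma_L}+\sqrt{\mathcal L(\mathbf W)\,\mu}+\mu\Big].
$$

The theorem allows noisy labels and applies to the output of any training algorithm. For unit rank-one measurements, it says that an interpolator generalizes as soon as $\operatorname{tr}\nabla^2\mathcal L\ll L(n/d)^{1-1/L}$, up to logarithms. Matrix completion is one such case, and it needs neither uniform sampling nor incoherent singular vectors.

**Corollary 1 (Matrix completion under arbitrary sampling).** Suppose $A=e_ie_j^\top$ with any distribution of $(i,j)$, and $|b|\le1$. Fix $r\ge1$ and a matrix $M^*$ of rank at most $r$ with entries in $[-1,1]$. Put $\varepsilon=(r\mu)^{\gamma_L}$. With probability at least $1-2p$:

1. If $b=\langle A,M^*\rangle$, every flat interpolator has $\bar{\mathcal L}\le C\varepsilon$.
2. For arbitrary labels, every $\mathbf W$ that minimizes $\mathcal L+\varepsilon r^{-\theta}S$ up to an additive $\varepsilon$ has $\bar{\mathcal L}(\mathbf W)\le\mathbb E(\langle A,M^*\rangle-b)^2+C\varepsilon$.

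Next we show that the exponent $\gamma_L$ is exact. Take $d_0=d_L=d\ge4$. Call $P$ *bilinear* if $A=xy^\top$ for unit vectors $x,y$ and $b=x^\top M^*y$ for a fixed target $M^*$. Define

$$
r_L(P)=\inf_{E(\mathbf W)=M^*}\big(\mathbb E\,S(\mathbf W)\big)^{1/\theta},
$$

where the expectation is over the sample and does not depend on $n$.

**Theorem 2 (Learning curve of flat interpolators).** Let $C\le r\le d$ and $n\ge rd$, and put

$$
\varepsilon=\min\big\{(rd/n)^{\gamma_L},\ d^2/n\big\}.
$$

1. For every bilinear $P$ with $r_L(P)\le r$, with probability at least $0.9$, every flat interpolator has $\bar{\mathcal L}\le C\varepsilon\log^{3/2}n$.
2. There is such a $P$, with a rank-one target, for which with probability at least $0.9$ every flat interpolator has $\bar{\mathcal L}\ge c\varepsilon$.

To compare depths, we need a class that does not depend on $L$. For $1\le\rho\le R^2$, let $\mathcal P(\rho,R)$ consist of the bilinear distributions whose target has a factorization $M^*=UV^\top$ with

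$$
\|U\|_2\|V\|_2\le R,\qquad \mathbb E\,\|U^\top x\|^2\|V^\top y\|^2\le\rho.
$$

For example, $\mathcal P(1,R)$ contains every bilinear distribution with a rank-one target, $\|M^*\|_2\le R$ and $\mathbb Eb^2\le1$.

**Theorem 3 (Sample complexity at each depth).** Let

$$
K_L=\rho\,(R^2/\rho)^{1/(L-1)},\qquad n_L=d\min\{d,K_L\}.
$$

1. For every $P\in\mathcal P(\rho,R)$, with probability at least $0.9$, every flat interpolator has $\bar{\mathcal L}\le C(n_L\log^3n/n)^{1/3}$.
2. There is a single $P\in\mathcal P(\rho,R)$ such that, for every $L$ and every $Cd\le n\le c\,n_L$, with probability at least $0.9$ every flat interpolator has $\bar{\mathcal L}\ge1/64$. Its target has rank one if $\rho=1$ and rank two otherwise.

Thus $\tilde\Theta(n_L)$ samples are necessary and sufficient for small constant error. With $\rho=1$ and $R=\sqrt d$, each added layer lowers the exponent of $d$, as Table 1 shows. With $\rho=R^2=d$, we get a rank-two target that requires order $d^2$ samples at every depth. So flatness does not become rank minimization, even in very deep networks.

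| Depth | $2$ | $3$ | $L$ | $L\to\infty$ |
|---|---|---|---|---|
| Exponent of the learning curve (Theorem 2) | $1/3$ | $2/5$ | $\frac{L-1}{2L-1}$ | $1/2$ |
| Samples for $\mathcal P(1,\sqrt d)$ (Theorem 3) | $d^2$ | $d^{3/2}$ | $d^{1+1/(L-1)}$ | $d$ |

*Table 1: The effect of depth on flat interpolators, up to logarithmic factors.*

Finally, we identify the regularizer that deep networks approach. Let

$$
F_L(M)=\inf_{E(\mathbf W)=M}S(\mathbf W),\qquad \Gamma(M)=\inf_{UV^\top=M}\hat{\mathbb E}\|U^\top AV\|_F^2 .
$$

Up to the factor $2L$, the function $F_L$ is the induced regularizer of Gatmiry et al. (2023).

**Theorem 4 (Induced regularizer at large depth).** For arbitrary measurements and every $M$, we have $\Gamma(M)\le\|M\|_2^{2/L}F_L(M)$ and $\lim_{L\to\infty}F_L(M)=\Gamma(M)$.

This formula covers both behaviors observed by Gatmiry et al. Under $(1,\delta)$-RIP, $\Gamma(M)=(1\pm\delta)\|M\|_*^2$. For the single measurement $A=I$ and symmetric $M$, it equals $\|M\|_F^2$. It also explains the benefit of depth: a rank-one $M$ has $\Gamma(M)=\hat{\mathbb E}\langle A,M\rangle^2$, however large its norm is.

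## 2 Related Work

**Flatness in Matrix Recovery.** The closest work is Gatmiry et al. (2023). For Gaussian measurements they prove the rate $\tilde O(d\|M^*\|_*^2/n)$. Under $(1,\frac12)$-RIP, Lemmas 3 and 5 give $r(\mathbf W)\le C\|M^*\|_*^2$ for flat interpolators, so Theorem 1 recovers their sample size at constant accuracy. Their decay in $n$ is faster than ours, and Theorem 2 shows that it cannot hold in general. Ding et al. (2022) prove exact recovery at depth two for several random designs, and use a diagonal model to suggest that depth may be harmful. Stéphanovitch and Stromme (2026) prove recovery by label noise SGD at depth two with Gaussian measurements, and ask how depth changes the picture.

**Sharpness of Linear Networks.** Mulayoff and Michaeli (2020), Kamber and Parhi (2025) and Fang et al. (2026) study the largest Hessian eigenvalue over the minimizers of a linear network. Xu et al. (2026) study its trace. These results describe which factorizations are flat, whereas we bound the test loss in underdetermined problems.

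**Sharpness-related Generalization Bounds.** Guarantees for two-layer models appear in Li et al. (2022), Wu and Su (2023) and Vardhan et al. (2026), each under assumptions on the inputs. PAC-Bayes bounds such as that of Foret et al. (2021) hold for all distributions but involve the norm of the weights. For some ReLU architectures, flattest interpolators can fail to generalize (Wen et al., 2023). To our knowledge, Theorem 1 is the first distribution-free bound for deep networks in which the trace of the Hessian is the only complexity measure of the weights.

**Matrix Completion under Arbitrary Sampling.** At depth two, the induced regularizer for matrix completion is the trace norm weighted by the empirical marginals. With the true marginals, Foygel et al. (2011) proved a cube-root rate for bounded losses, and exhibited an empirical risk minimizer that does no better. Corollary 1 has their exponent at $L=2$. For $L\ge\log n$ it attains the square-root rate known for the max-norm (Srebro and Shraibman, 2005), up to logarithms.

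**Sources of the Techniques.** Lemma 4 is a matrix version of the AM–GM argument of Gatmiry et al., and we also use their smoothed loss. The log-convexity behind that lemma is classical (Kempf and Ness, 1979). Compressing a noise-stable model by random projection is due to Arora et al. (2018), and Daniely and Granot (2019) developed bounds from unbiased random compression. Srebro et al. (2004) controlled low-rank matrices by counting sign patterns. Our lower bound uses the small-ball method (Koltchinskii and Mendelson, 2015) and, like Foygel et al., places the hard instance on an event of small probability.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $A^+$ for the pseudoinverse. The measurements satisfy $(1,\delta)$-RIP if $\hat{\mathbb E}(u^\top Av)^2\in[1-\delta,1+\delta]$ for all unit vectors $u,v$.

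We use the following published results.

**Fact 1 (Karcher mean; Moakher, 2005).** For positive definite $X_1,\dots,X_m$ there is a positive definite $X$ with $\sum_j\log(X^{-1/2}X_jX^{-1/2})=0$.

**Fact 2 (Maurer and Pontil, 2009, Theorem 6).** Let $\mathcal F$ be a class of $[0,1]$-valued functions whose restriction to any $2n$ points has a $1/n$-net of size at most $\mathcal N$ in the sup norm. Let $n\ge16$ and $\Lambda=\log(10\mathcal N/p)$. With probability at least $1-p$, every $f\in\mathcal F$ satisfies $\mathbb Ef-\hat{\mathbb E}f\le\sqrt{18V_n(f)\Lambda/n}+15\Lambda/(n-1)$, where $V_n$ is the unbiased sample variance.

**Fact 3 (Warren, 1968; Goldberg and Jerrum, 1995).** A list of $m$ polynomials of degree at most two in $v$ real variables has at most $(Cm)^v$ sign patterns in $\{-,0,+\}^m$.

**Fact 4 (Vershynin, 2012, Theorem 5.39).** For $k\le N$, the singular values of an $N\times k$ matrix of independent random signs lie within $C\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-ct^2}$.

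**Fact 5 (Vapnik and Chervonenkis, 1971).** For a class of events of VC dimension at most $v$, where $v\ge1$, and $m\ge Cv$ independent samples, with probability at least $0.98$ all empirical frequencies are within $1/32$ of the true probabilities.

**Fact 6 (Linial et al., 2007).** A matrix of rank at most $r$ with entries in $[-1,1]$ equals $UV^\top$ for some $U,V$ whose rows have squared norm at most $\sqrt r$.

The next lemma removes redundant hidden dimensions.

**Lemma 1.** If $M=UV^\top\ne0$, there is a matrix $O$ with $\operatorname{rank}M$ orthonormal columns such that $M=(UO)(VO)^\top$.

*Proof.* If one factor lacks full column rank, multiply both factors on the right by an orthonormal basis of its row space. This preserves the product and lowers the inner dimension. Repeat until both factors have full column rank, at which point the inner dimension is $\operatorname{rank}M$. ∎

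This *pruning* never increases an expression $\|U^\top B\|_F$ or $\|BV\|_F$.

## 4 The Trace of Hessian for General Measurements

Put $U_j=W_L\cdots W_{j+1}$ and $V_j=(W_j\cdots W_1)^\top$, with $U_L=I$ and $V_0=I$. Each hidden layer gives a factorization $E(\mathbf W)=U_jV_j^\top$. Define

$$
G_j(A)=\|U_j^\top AV_{j-1}\|_F,\qquad 1\le j\le L.
$$

**Lemma 2.** For every $\mathbf W$, interpolating or not, $S(\mathbf W)=\frac1L\sum_{j=1}^L\hat{\mathbb E}\,G_j^2$.

*Proof.* The prediction $\langle A,U_jW_jV_{j-1}^\top\rangle$ has gradient $U_j^\top AV_{j-1}$ in $W_j$. It is affine in each scalar parameter, so its Laplacian vanishes. Hence $\operatorname{tr}\nabla^2\mathcal L=2\,\hat{\mathbb E}\sum_jG_j^2$. ∎

We first bound the induced regularizer from above.

**Lemma 3.** Let $M=UV^\top$, and put $\alpha=\hat{\mathbb E}\|U^\top A\|_F^2$, $\beta=\hat{\mathbb E}\|AV\|_F^2$ and $\phi=\hat{\mathbb E}\|U^\top AV\|_F^2$. Then

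$$
F_L(M)\le(\alpha\beta\phi^{L-2})^{1/L}.
$$

The same bound holds for $\inf_{E(\mathbf W)=M}\mathbb E\,S(\mathbf W)$ if $\alpha,\beta,\phi$ are finite population moments.

*Proof.* For $M=0$ take $\mathbf W=0$. Otherwise prune the factorization, and choose $O_j\in\mathbb R^{d_j\times\operatorname{rank}M}$ with orthonormal columns. For positive $s_1,\dots,s_L$ with product one, set

$$
W_1=s_1O_1V^\top,\qquad W_j=s_jO_jO_{j-1}^\top\quad(1<j<L),\qquad W_L=s_LUO_{L-1}^\top .
$$

Then $E(\mathbf W)=M$ and $L\,S(\mathbf W)\le\alpha s_1^{-2}+\phi\sum_{1<j<L}s_j^{-2}+\beta s_L^{-2}$. The infimum of the right side is $L(\alpha\beta\phi^{L-2})^{1/L}$. The population case is identical. ∎

A lower bound is harder, because $G_j$ pairs the left factor of one factorization with the right factor of another. Under RIP the two separate into scalar norms. In general they do not, and we average the factorizations instead.

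**Lemma 4 (Cyclic inequality).** Let $M=\tilde U_j\tilde V_j^\top$ for $j\in\mathbb Z/m\mathbb Z$, with arbitrary inner dimensions. There is a single factorization $M=UV^\top$, of inner dimension at most $d$, such that for every $A$,

$$
\|U^\top AV\|_F^m\le\prod_{j\in\mathbb Z/m\mathbb Z}\|\tilde U_j^\top A\tilde V_{j-1}\|_F .
$$

*Proof.* For $M=0$ take $U=0$ and $V=0$. Otherwise prune all the factorizations. Each $\tilde U_j$ is now a basis of the column space of $M$, so $\tilde U_j=\tilde U_1Y_j$ and $\tilde V_j=\tilde V_1Y_j^{-\top}$ for an invertible $Y_j$. Let $X$ be the Karcher mean of the matrices $X_j=Y_jY_j^\top$, and set

$$
U=\tilde U_1X^{1/2},\qquad V=\tilde V_1X^{-1/2},\qquad H_j=\log(X^{-1/2}X_jX^{-1/2}).
$$

Then $UV^\top=M$ and $\sum_jH_j=0$. Also $\tilde U_j\tilde U_j^\top=Ue^{H_j}U^\top$ and $\tilde V_j\tilde V_j^\top=Ve^{-H_j}V^\top$.

Fix $A$ with $B=U^\top AV\ne0$. The operator $\mathcal T_j(Z)=H_jZ-ZH_{j-1}$ is self-adjoint for the Frobenius inner product, and $e^{\mathcal T_j}(Z)=e^{H_j}Ze^{-H_{j-1}}$. Jensen's inequality in an eigenbasis of $\mathcal T_j$ gives

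$$
\|\tilde U_j^\top A\tilde V_{j-1}\|_F^2=\langle B,e^{\mathcal T_j}B\rangle\ge\|B\|_F^2\exp\frac{\langle B,\mathcal T_jB\rangle}{\|B\|_F^2}.
$$

Multiply over $j$ and use $\sum_j\mathcal T_j=0$. ∎

The following bounds on $\kappa$ are proved in Appendix C.

**Lemma 5.** We always have $\kappa\le\max_i\|A_i^+\|_2$. Under $(1,\delta)$-RIP, $\kappa^2\le\frac{1+\delta}{(1-\delta)^2d_0d_L}$.

We can now show that a flat network has one factorization that is small on the sample.

**Lemma 6.** For every $\mathbf W$ there is a factorization $E(\mathbf W)=UV^\top$, of inner dimension at most $d$, with

$$
\hat{\mathbb E}\|U^\top AV\|_F^{2\theta}\le\kappa^{2/L}S(\mathbf W)=r(\mathbf W)^\theta .
$$

*Proof.* Apply Lemma 4 to $(U_j,V_j)$ for $1\le j\le L-1$. It gives

$$
\|U^\top AV\|_F^{L-1}\le\|U_1^\top AV_{L-1}\|_F\prod_{j=2}^{L-1}G_j(A).
$$

Raise this to the power $2/L$. By Hölder's inequality, Definition 1 and AM–GM, in that order,

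$$
\hat{\mathbb E}\|U^\top AV\|_F^{2\theta}
\le\big(\hat{\mathbb E}\|U_1^\top AV_{L-1}\|_F\big)^{2/L}\prod_{j=2}^{L-1}(\hat{\mathbb E}G_j^2)^{1/L}
\le\kappa^{2/L}\prod_{j=1}^{L}(\hat{\mathbb E}G_j^2)^{1/L}
\le\kappa^{2/L}S(\mathbf W).\qquad∎
$$

For an interpolator, $|b_i|=|\operatorname{tr}(U^\top A_iV)|\le\sqrt d\,\|U^\top A_iV\|_F$. So the infimum of $S$ over interpolators is positive unless all labels vanish, in which case $\mathbf W=0$ attains it. This shows that flat interpolators exist.

*Proof of Theorem 4.* Let $E(\mathbf W)=M$. Use the singular value decomposition to write $M=\tilde U\tilde V^\top$ with $\|\tilde U\|_2^2=\|\tilde V\|_2^2=\|M\|_2$. Apply Lemma 4 to the $L$ factorizations $(U_1,V_1),\dots,(U_{L-1},V_{L-1}),(\tilde U,\tilde V)$. The two terms involving the last pair satisfy

$$
\|U_1^\top A\tilde V\|_F\le\|M\|_2^{1/2}G_1,\qquad \|\tilde U^\top AV_{L-1}\|_F\le\|M\|_2^{1/2}G_L .
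$$

Hence $\|U^\top AV\|_F^L\le\|M\|_2\prod_jG_j$. By AM–GM and Lemma 2, $\Gamma(M)\le\|M\|_2^{2/L}S(\mathbf W)$. This proves the inequality, and with it $\liminf F_L(M)\ge\Gamma(M)$. Lemma 3 gives $\limsup F_L(M)\le\phi$ for every factorization of $M$, so $\limsup F_L(M)\le\Gamma(M)$. ∎

## 5 Results for Arbitrary Distributions

The argument has three parts.

1. Section 5.1 records a deviation bound for low-rank matrices.
2. Section 5.2 approximates $UV^\top$ by random low-rank matrices. The variance of the approximation is controlled by $\|U^\top AV\|_F^2$, which connects it to Lemma 6.
3. Section 5.3 applies the resulting bound to flat interpolators.

### 5.1 Preliminaries for Low-Rank Matrices

Define

$$
\ell(s)=\begin{cases}s^2,&|s|\le2,\\ -s^2+8|s|-8,&2\le|s|\le4,\\ 8,&|s|\ge4.\end{cases}
$$

Then $\min(s^2,4)\le\ell(s)\le\min(s^2,8)$, the function $\ell$ is $4$-Lipschitz, and $\ell'$ is $2$-Lipschitz. Write $\ell_N(A,b)=\ell(\langle A,N\rangle-b)$. Let $\nu=(d\log n+\log\frac1p)/n$, so that $\mu=\nu\log^2n$.

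**Lemma 7.** With probability at least $1-p$, the following holds for all integers $1\le k\le n$ and all $N,N'$ of rank at most $k$. If $f$ is one of $\ell_N$, $\ell_N-\ell_{N'}$ or $\min(\langle A,N\rangle^2,1)$, then

$$
\mathbb Ef-\hat{\mathbb E}f\le C\sqrt{k\nu\,\hat{\mathbb E}f^2}+Ck\nu .
$$

The proof is in Appendix A.

### 5.2 Generalization Bound

*Proof of Theorem 1.* Fix a sample for which Lemma 7 holds. This event does not depend on the architecture. Given $\mathbf W$, let $M=E(\mathbf W)=UV^\top$ be the factorization from Lemma 6, and put

$$
t(A)=\|U^\top AV\|_F,\qquad \tau_k=\min(1,t^2/k),\qquad T=r(\mathbf W)^\theta .
$$

Since $\min(1,s)\le s^\theta$ for $s\ge0$, Lemma 6 gives

$$
\hat{\mathbb E}\tau_k\le Tk^{-\theta}.\tag{1}
$$

**Step 1: Random low-rank approximations.** Let $z_1,z_2,\dots$ be independent standard Gaussian vectors, and set

$$
N_k=\frac1k\sum_{s=1}^kUz_sz_s^\top V^\top .
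$$

This matrix has rank at most $k$. For fixed $A$ and $B=U^\top AV$, the variable $\langle A,N_k\rangle=\frac1k\sum_sz_s^\top Bz_s$ has mean $\operatorname{tr}B=\langle A,M\rangle$ and variance at most $2t^2/k$. Smoothness gives $|\ell(s+u)-\ell(s)-\ell'(s)u|\le u^2$. Together with $0\le\ell\le8$ and the Lipschitz bound, this shows that for every $(A,b)$,

$$
|\mathbb E_z\ell_{N_k}-\ell_M|\le8\tau_k,\qquad \mathbb E_z(\ell_{N_k}-\ell_M)^2\le64\tau_k .\tag{2}
$$

**Step 2: From the sample to the population.** We need a population version of (1). The variable $\xi=z_1^\top Bz_2$ has $\mathbb E_z\xi^2=t^2$ and $\mathbb E_z\xi^4\le9t^4$. By the Paley–Zygmund inequality, $\xi^2\ge t^2/2$ with probability at least $1/36$. So $f=\min(\xi^2/k,1)$ satisfies

$$
\tau_k/72\le\mathbb E_zf\le\tau_k .
$$

For fixed $z_1,z_2$, we have $f=\min(\langle A,N\rangle^2,1)$, where $N=Uz_1z_2^\top V^\top/\sqrt k$ has rank at most one. Lemma 7 and $f^2\le f$ give $\mathbb Ef\le2\hat{\mathbb E}f+C\nu$. Averaging over $z$ and using (1),

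$$
\mathbb E\tau_k\le C(Tk^{-\theta}+\nu).\tag{3}
$$

**Step 3: Chaining over the rank.** Write $\Delta f=\mathbb Ef-\hat{\mathbb E}f$, and let $J\le n$ be a power of two. By (1)–(3),

$$
\Delta\ell_M\le\mathbb E_z\Delta\ell_{N_1}+\sum_{k=2,4,\dots,J}\mathbb E_z\Delta(\ell_{N_k}-\ell_{N_{k/2}})+C(TJ^{-\theta}+\nu).
$$

By (1), (2) and $\ell^2\le8\ell$, the second moments of these functions satisfy

$$
\mathbb E_z\hat{\mathbb E}\ell_{N_1}^2\le8\big(\mathcal L(\mathbf W)+8T\big),\qquad
\mathbb E_z\hat{\mathbb E}(\ell_{N_k}-\ell_{N_{k/2}})^2\le CTk^{-\theta}.
$$

Apply Lemma 7 to each term, and move $\mathbb E_z$ inside the square root by Jensen's inequality:

$$
\Delta\ell_M\le C\sqrt{\nu\mathcal L(\mathbf W)}+C\sum_{k=1,2,4,\dots,J}\Big(\sqrt{\nu Tk^{1-\theta}}+k\nu\Big)+CTJ^{-\theta}.
$$

The sum has $O(\log n)$ terms, and the largest is at $k=J$. By AM–GM, $\log n\,\sqrt{\nu TJ^{1-\theta}}\le TJ^{-\theta}+J\mu$. Therefore

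$$
\Delta\ell_M\le C\Big(\sqrt{\mu\mathcal L(\mathbf W)}+TJ^{-\theta}+J\mu\Big).\tag{4}
$$

**Step 4: Choosing the rank.** Put $J_0=(T/\mu)^{1/(1+\theta)}$, so that $J_0\mu=(r(\mathbf W)\mu)^{\gamma_L}$. If $J_0>n$, then $J_0\mu\ge1$ and the theorem is trivial. Otherwise let $J$ be the largest power of two not exceeding $\max(1,J_0)$. Then $TJ^{-\theta}+J\mu\le3J_0\mu+\mu$. Since $\bar{\mathcal L}(\mathbf W)\le\mathbb E\ell_M$ and $\hat{\mathbb E}\ell_M\le\mathcal L(\mathbf W)$, inequality (4) completes the proof. ∎

### 5.3 Upper Bounds for Flat Interpolators

*Proof of part 1 of Theorems 2 and 3.* Let $P$ be bilinear with $r_L(P)\le r$, for any $r\ge1$. Choose $\mathbf W^\circ$, independently of the sample, with $E(\mathbf W^\circ)=M^*$ and $\mathbb E\,S(\mathbf W^\circ)\le2r^\theta$. By Markov's inequality, $S(\mathbf W^\circ)\le40r^\theta$ with probability at least $0.95$. Since $\kappa\le1$ and $1/\theta\le2$, every flat interpolator then has $r(\mathbf W)\le80^2r$.

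Now take $p=0.05$. On the event of Lemma 7, we may apply both Theorem 1 and Lemma 7 itself, the latter with $k=d$ and $f=\ell_{E(\mathbf W)}$. This gives

$$
\bar{\mathcal L}(\mathbf W)\le C\min\Big\{\Big(\frac{rd\log^3n}{n}\Big)^{\gamma_L},\ \frac{d^2\log n}{n},\ 1\Big\}.\tag{5}
$$

The term $\mu$ is absorbed because $\mu\le(r\mu)^{\gamma_L}$ when $r\mu\le1$. The second bound is trivial when $d>n$. Since $\gamma_L\le\frac12$, part 1 of Theorem 2 follows.

For $P\in\mathcal P(\rho,R)$, the population moments in Lemma 3 satisfy $\alpha\beta\le R^2$ and $\phi\le\rho$. Hence $r_L(P)\le(R^2\rho^{L-2})^{1/(L-1)}=K_L$. Since $\gamma_L\ge\frac13$, inequality (5) with $r=K_L$ proves part 1 of Theorem 3. ∎

Corollary 1 is proved in Appendix C.

## 6 Matching Lower Bounds

We construct a distribution on which memorizing the labels is flatter than any predictor that uses a substantial part of the signal.

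Fix $1\le\rho\le R^2$ and $\eta\in(0,1]$, and put $\zeta=\sqrt\rho/R\le1$. Let $q=1$ if $\rho=1$ and $q=2$ otherwise. Split $\mathbb R^d=\mathbb R^q\oplus\mathbb R^D\oplus\mathbb R$, where $D=d-q-1$. The target $M^*$ is $R$ times the projection onto $\mathbb R^q$.

With probability $1-\eta$, set $x=y=e_d$, so that $b=0$. With probability $\eta$, the sample is *active*, and we draw independently:

- a uniform sign $\sigma$ and a uniform unit vector $\omega\in\mathbb R^q$;
- a *type* $(a,a')$, equal to $(1,\zeta)/\sqrt2$ or $(\zeta,1)/\sqrt2$ with equal probability;
- a vector $g$ uniform on $\{\pm e_1,\dots,\pm e_D\}$ and a vector $h$ uniform on $\{\pm D^{-1/2}\}^D$.

Let $\omega^\perp$ be $\omega$ rotated by a right angle if $q=2$, and zero if $q=1$. Set

$$
\omega'=\frac{\sigma\omega}{\sqrt\rho}+\sqrt{1-\frac1\rho}\;\omega^\perp,\qquad
x=\big(a\omega,\ \sqrt{1-a^2}\,g,\ 0\big),\qquad
y=\big(a'\omega',\ \sqrt{1-a'^2}\,h,\ 0\big).
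$$

These are unit vectors, and the label is $b=Raa'\sigma/\sqrt\rho=\sigma/2$. Call this distribution $P_{\rho,R,\eta}$.

Factor $M^*$ with $U=V$ equal to $\sqrt R$ times the inclusion of $\mathbb R^q$. The population moments in Lemma 3 satisfy $\alpha,\beta\le\eta R$ and $\phi\le\eta\rho$. Thus

$$
P_{\rho,R,\eta}\in\mathcal P(\rho,R),\qquad r_L(P_{\rho,R,\eta})\le\eta^{1/\theta}K_L .\tag{6}
$$

The next two lemmas give the cost of memorizing and the cost of using the signal. Both are conditional on the number $m$ of active samples, and both are proved in Appendix B. The constants $c_1,C_1$ are absolute.

**Lemma 8.** If $C_1d\le m\le c_1d^2$, then with probability at least $0.98$,

$$
\inf_{\mathcal L(\mathbf W)=0}S(\mathbf W)\le C\,\frac mn\Big(\frac md\Big)^\theta .
$$

**Lemma 9.** Let $M^\circ$ denote the top-left $q\times q$ block of $E(\mathbf W)$. If $m\ge C_1d$, then with probability at least $0.98$, every $\mathbf W$ satisfies

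$$
S(\mathbf W)\ge c\,\frac mn\Big(\frac{K_L\|M^\circ\|_2^2}{R^2}\Big)^\theta .
$$

**Lemma 10.** There are absolute constants $c_0\le1$ and $C_0$ such that, if $C_0d\le\eta n\le c_0d\min\{d,K_L\}$, then with probability at least $0.9$ every flat interpolator for $P_{\rho,R,\eta}$ has $\bar{\mathcal L}\ge\eta/64$.

*Proof.* For large $C_0$, we have $\eta n/2\le m\le2\eta n$ with probability at least $0.98$. Taking $c_0\le c_1/2$ and $C_0\ge2C_1$, we may also assume the conclusions of Lemmas 8 and 9. Comparing them and using $1/\theta\le2$, every flat interpolator satisfies

$$
\frac{\|M^\circ\|_2^2}{R^2}\le\frac{Cm}{dK_L}\le2Cc_0\le\frac1{16}
$$

when $c_0$ is small enough.

For an active test point, fix $\omega$ and the type, and fix $g$ and $h$ up to sign. Eight equally likely choices remain, namely $\sigma$ and the signs of $g$ and $h$. Average $\sigma\,x^\top E(\mathbf W)y$ over them. All terms containing $g$, $h$ or $\omega^\perp$ cancel, and what remains is

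$$
\frac{aa'}{\sqrt\rho}\,\omega^\top M^\circ\omega=\frac{\omega^\top M^\circ\omega}{2R}\le\frac18 .
$$

But $\sigma b=\frac12$ always, so at least one of the eight residuals has magnitude at least $3/8$. Hence $\bar{\mathcal L}\ge\frac\eta8\cdot\frac9{64}\ge\frac\eta{64}$. ∎

*Proof of part 2 of Theorems 2 and 3.* For Theorem 3, take $P_{\rho,R,1}$, which depends on neither $L$ nor $n$, and apply (6) and Lemma 10.

For Theorem 2, the hypotheses give $\varepsilon\le1$ and $rd\le\varepsilon n\le d^2$. Take $\rho=1$ and $\eta=c_0\varepsilon$, and choose $R\ge1$ so that $K_L=\varepsilon n/d$. Then $K_L\le d$ and $\eta n=c_0dK_L\ge c_0rd$. So Lemma 10 applies once $r\ge C_0/c_0$, and gives $\bar{\mathcal L}\ge c_0\varepsilon/64$. Finally, (6) gives

$$
r_L(P)\le\varepsilon^{1+1/\theta}\,\frac nd=\varepsilon^{1/\gamma_L}\,\frac nd\le r.\qquad∎
$$

## 7 Conclusion and Future Directions

In deep matrix factorization, a small trace of the Hessian guarantees generalization under every data distribution. The reason is that a flat network can be replaced by a random low-rank matrix with little change in its predictions. Greater depth controls a higher moment of this change. It also makes targets that are poorly scaled relative to the data cheaper to represent. Theorems 2 and 3 quantify these two effects up to logarithmic factors.

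Theorem 1 applies to whatever network an algorithm returns, but we have not shown that label noise SGD reaches a flat interpolator for general data. A closed form for $F_L$ at finite $L\ge3$ also remains open. So does the exact learning curve for noiseless matrix completion, since our lower bounds use other rank-one measurements.

## Appendix A. Proof of Lemma 7

Fix $k$, one of the three forms of $f$, and any $2n$ points $(A,b)$. At each point, $f$ depends on at most two of the numbers $\langle A,N\rangle-b$, $\langle A,N'\rangle-b$ and $\langle A,N\rangle$. It is $4$-Lipschitz in each, and is unchanged if they are clipped to $[-4,4]$.

Write $N$ and $N'$ as products of factors with $k$ columns. These numbers are then polynomials of degree at most two in at most $4kd$ variables. Subtracting the points of the grid $\frac1n\mathbb Z\cap[-4,4]$ gives $O(n^2)$ polynomials. Two parameter choices with the same sign pattern give values of $f$ within $8/n$ of each other at all $2n$ points.

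By Fact 3, the $[0,1]$-valued functions $(f+8)/16$ therefore have a $1/n$-net with $\log\mathcal N\le Ckd\log n$. Their sample variance is at most $C\,\hat{\mathbb E}f^2$. Apply Fact 2 with failure probability $p/(3n)$, and take a union bound over $k$ and the three forms. ∎

## Appendix B. Proofs of Lemmas 8 and 9

### B.1 Proof of Lemma 8

We choose $c_1$ small and then $C_1$ large. The hypothesis forces $d\ge C_1/c_1$, so we may assume that $d$ is large, $D\ge d/2$ and $m\ge D$.

For $1\le s\le D$, let $I_s$ be the set of active samples with $g_i=\pm e_s$. Its size is binomial with mean $m/D\le4c_1D$. By the Chernoff bound, $|I_s|\le24c_1D$ for all $s$, except with probability $D\,2^{-24c_1D}$.

Let $Z$ have rows $h_i^\top$ for all active $i$, and let $Z_s$ consist of the rows in $I_s$. The $h_i$ are independent of the $g_i$. Apply Fact 4 to $\sqrt D\,Z_s^\top$ and $\sqrt D\,Z$. If $c_1$ is small, then except with probability $2(D+1)e^{-cD}$,

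$$
Z_sZ_s^\top\succeq\tfrac14I\ \text{ for all }s\text{ with }I_s\neq\emptyset,\qquad \|Z\|_2^2\le Cm/D .
$$

The total failure probability is below $0.02$ when $C_1$ is large.

For each $s$, let $v_s\in\mathbb R^D$ be the least-norm solution of

$$
h_i^\top v_s=\frac{(g_i^\top e_s)\,b_i}{\sqrt{(1-a_i^2)(1-a_i'^2)}},\qquad i\in I_s .
$$

The right sides have magnitude at most one, so $\|v_s\|^2\le4|I_s|$. Let $U,V\in\mathbb R^{d\times D}$ vanish outside the middle block of rows, where they equal $I_D$ and $(v_1,\dots,v_D)$ respectively. Then $UV^\top$ fits every sample and $\|V\|_F^2\le4m$.

Inactive samples have $U^\top x=V^\top y=0$, and active samples have $\|U^\top x\|\le1$. In the notation of Lemma 3,

$$
\alpha\le\frac mn,\qquad \phi\le\beta\le\frac{\|Z\|_2^2\|V\|_F^2}{n}\le C\,\frac mn\cdot\frac md .
$$

Lemma 3 gives the claim. ∎

### B.2 Proof of Lemma 9

For a vector or a factor, let a superscript $\circ$ denote its first $q$ rows. For $u,v\in\mathbb R^d$ and each of the two types, consider the event that an active sample has that type and satisfies

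$$
|x^\top u|\ge a\|u^\circ\|/4,\qquad |y^\top v|\ge a'\|v^\circ\|/4 .
$$

This event has probability at least $1/16$, for three reasons.

- The type has probability at least $1/2$.
- Each of $\omega,\omega'$ is uniform on the unit sphere of $\mathbb R^q$. Each of the inequalities $|\omega^\top u^\circ|\ge\|u^\circ\|/4$ and $|\omega'^\top v^\circ|\ge\|v^\circ\|/4$ therefore fails with probability at most $\frac2\pi\arcsin\frac14<\frac14$. So both hold with probability at least $1/2$.
- The vectors $g$ and $h$ are independent and symmetric. Conditionally on everything else, with probability at least $1/4$ their contributions decrease neither absolute value.

Each such event is a fixed Boolean combination of the type and four halfspaces in $(x,y)$, so the class has VC dimension $O(d)$. By Fact 5, with probability at least $0.98$ each event contains at least $m/32$ active samples. Since $aa'=\zeta/2$, it follows that for all $u,v$,

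$$
\hat{\mathbb E}(x^\top u)^2\ge c\frac mn\|u^\circ\|^2,\qquad
\hat{\mathbb E}(y^\top v)^2\ge c\frac mn\|v^\circ\|^2,\qquad
\hat{\mathbb E}(x^\top u)^2(y^\top v)^2\ge c\frac mn\zeta^2\|u^\circ\|^2\|v^\circ\|^2 .
$$

The first inequality uses the type with $a=1/\sqrt2$, and the second uses the type with $a'=1/\sqrt2$.

Now $G_j=\|U_j^\top x\|\,\|V_{j-1}^\top y\|$. Summing these inequalities over columns gives

$$
\hat{\mathbb E}G_1^2\ge c\frac mn\|U_1^\circ\|_F^2,\qquad
\hat{\mathbb E}G_L^2\ge c\frac mn\|V_{L-1}^\circ\|_F^2,\qquad
\hat{\mathbb E}G_j^2\ge c\frac mn\zeta^2\|U_j^\circ\|_F^2\|V_{j-1}^\circ\|_F^2
$$

for $1<j<L$. Also $\|U_j^\circ\|_F\|V_j^\circ\|_F\ge\|M^\circ\|_2$, because $M^\circ=U_j^\circ V_j^{\circ\top}$. By Lemma 2 and AM–GM,

$$
S(\mathbf W)\ge c\,\frac mn\Big(\zeta^{2(L-2)}\|M^\circ\|_2^{2(L-1)}\Big)^{1/L}.
$$

Finally, $\zeta^{2(L-2)}R^{2(L-1)}=R^2\rho^{L-2}=K_L^{L-1}$. ∎

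## Appendix C. Other Omitted Proofs

### C.1 Proof of Lemma 5

Since $A=AA^+A$, we have $\|U^\top AV\|_F\le\|A^+\|_2\|U^\top A\|_F\|AV\|_F$. The Cauchy–Schwarz inequality gives the first claim.

Under RIP, summing over the columns of $U$, of $V$ and of the identity matrix gives

$$
\hat{\mathbb E}\|U^\top AV\|_F^2\le(1+\delta)\|U\|_F^2\|V\|_F^2,\qquad
\hat{\mathbb E}\|U^\top A\|_F^2\ge(1-\delta)d_0\|U\|_F^2,\qquad
\hat{\mathbb E}\|AV\|_F^2\ge(1-\delta)d_L\|V\|_F^2 .
$$

These bounds and Jensen's inequality give the second claim. ∎

### C.2 Proof of Corollary 1

We may assume $r\mu\le1$, since otherwise both claims are trivial. Then $\mu\le\sqrt\mu\le\varepsilon\le1$. The factorization from Fact 6 has $\alpha,\beta\le\sqrt r$ and $\phi\le r$ on every sample. By Lemma 3, $F_L(M^*)\le r^\theta$. By Lemma 5, $\kappa\le1$.

In part 1, a flat interpolator therefore has $r(\mathbf W)\le4r$, and Theorem 1 applies.

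In part 2, put $s=S(\mathbf W)/r^\theta$. Comparing $\mathbf W$ with networks that represent $M^*$ gives

$$
\mathcal L(\mathbf W)+\varepsilon s\le\hat{\mathbb E}(\langle A,M^*\rangle-b)^2+2\varepsilon\le6 .
$$

Moreover, $(r(\mathbf W)\mu)^{\gamma_L}\le\varepsilon s^{1/(1+\theta)}$. Since $1/(1+\theta)\le2/3$, we have $Cs^{1/(1+\theta)}\le s+C'$ for an absolute constant $C'$. Theorem 1 now yields

$$
\bar{\mathcal L}(\mathbf W)\le\mathcal L(\mathbf W)+\varepsilon s+O(\varepsilon)\le\hat{\mathbb E}(\langle A,M^*\rangle-b)^2+O(\varepsilon).
$$

By Hoeffding's inequality, with probability at least $1-p$ the last empirical mean exceeds its expectation by at most $C\sqrt\mu\le C\varepsilon$. ∎
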